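\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R} \def\Z{\mathbb Z} \def\T{\mathbb T}
\def\E{\mathbb E} \def\P{\mathbb P} \def\W{\mathbb W}
\def\m{\mathfrak m} \def\RR{\mathcal R}
\def\d{\mathrm d} \def\i{\mathrm i} \def\vv{\varepsilon}
\def\<{\langle} \def\>{\rangle}
\def\Re{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Wasserstein Convergence for Empirical Measures of Arbitrary L\'evy Processes, Random Walks and Subordinated Fractional Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We determine the order of the Wasserstein distance $\W_p$, $0<p<\infty$, between the uniform distribution on the flat torus and the empirical measure of an arbitrary L\'evy process or random walk. The answer is an explicit functional of the characteristic function, it is the same for all $p\ge1$, and the constants do not depend on the process. The upper bound holds at every time. The lower bound holds on average over $[t,2t]$, and at every time under a weak sector condition. The formula extends to compact Lie groups, and to subordinated fractional Brownian motions with an arbitrary Bernstein function. As applications, we find the rate for every toral rotation and show that a drift can change the exponent of the rate for stable processes.
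\end{abstract}

\section{Introduction and main results}

Let $\T^d=\R^d/\Z^d$, with geodesic distance $\rho$ and uniform distribution $\m$. For $p\in(0,\infty)$ and probability measures $\mu,\nu$ on $\T^d$, put
$$\W_p(\mu,\nu)=\inf_\pi\Big(\int\rho(x,y)^p\,\pi(\d x,\d y)\Big)^{\min\{1,1/p\}},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$.

Li and Wu \cite{LW} estimated $\W_p(\mu_t,\m)$ for the empirical measure $\mu_t$ of a subordinated fractional Brownian motion, under power-type conditions on the subordinator. For $p\ge1$, each of their rates, in continuous or in discrete time, is the square root of
\begin{equation}\label{ansatz}
\inf_{\vv>0}\Big\{\vv+\sum_{\xi\in\Z^d\setminus\{0\}}\frac{e^{-4\pi^2\vv|\xi|^2}}{4\pi^2|\xi|^2}\,\E|\widehat{\mu_t}(\xi)|^2\Big\},
\qquad \widehat\mu(\xi):=\int e^{-2\pi\i\<\xi,x\>}\mu(\d x).
\end{equation}
Up to a constant, this quantity is an upper bound for $\E\W_2^2(\mu_t,\m)$, whatever the process. Whether it is also a lower bound, and whether it controls $\W_p$ for $p>2$, has been decided one model at a time. The purpose of this paper is to answer both questions for all processes with stationary independent increments, and for all subordinated fractional Brownian motions.

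We first describe the processes. Let $X$ be a L\'evy process or a random walk on $\T^d$, started at $0$, so that for $\xi\in\Z^d$,
$$\E e^{2\pi\i\<\xi,X_t\>}=e^{-t\psi(\xi)}\qquad\text{or}\qquad \E e^{2\pi\i\<\xi,X_t\>}=\varphi(\xi)^t .$$
Whenever two alternatives are displayed, the first refers to L\'evy processes, with $t>0$, and the second to random walks, with $t\in\{1,2,\dots\}$. Nothing is assumed about $\psi$ or $\varphi$. In particular, $X$ may be deterministic or non-ergodic. The empirical measure is
$$\mu_t=\frac1t\int_0^t\delta_{X_u}\,\d u\qquad\text{or}\qquad \mu_t=\frac1t\sum_{k=1}^t\delta_{X_k}.$$
Define
$$a_t(\xi)=\Re\frac1{1+t\psi(\xi)}\qquad\text{or}\qquad a_t(\xi)=\frac1{2t-1}\Re\frac{t+(t-1)\varphi(\xi)}{t-(t-1)\varphi(\xi)},$$
and
\begin{equation}\label{A}
A_t(s)=\sum_{\xi\ne0}e^{-4\pi^2s|\xi|^2}a_t(\xi),\qquad s>0.
\end{equation}
For a nonincreasing function $A:(0,\infty)\to[0,\infty)$, let
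$$
\RR_p(A)=\begin{cases}
\displaystyle\Big(\int_0^\infty\min\{1,A(s)\}\,\d s\Big)^{1/2},& p\ge1,\\[3mm]
\displaystyle\int_0^\infty s^{p/2-1}\min\{1,A(s)\}^{1/2}\,\d s,& 0<p<1.
\end{cases}
$$
Since $\RR_1(A)^2=\inf_{\vv>0}\{\vv+\int_\vv^\infty A(s)\,\d s\}$, the number $\RR_1(A_t)^2$ is \eqref{ansatz} with $a_t(\xi)$ in place of $\E|\widehat{\mu_t}(\xi)|^2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants. Unless otherwise stated, \emph{these constants depend only on the state space and on the exponents $p,q$, and not on the process or on time.} For instance, it is elementary that
\begin{equation}\label{asimple}
a_t(\xi)\asymp\frac{1+t\Re\psi(\xi)}{1+t^2|\psi(\xi)|^2}\qquad\text{or}\qquad
a_t(\xi)\asymp\frac{1+t(1-|\varphi(\xi)|)}{1+t^2|1-\varphi(\xi)|^2}.
\end{equation}

Our main result consists of the next two theorems.

\begin{thm}[Upper bound]\label{UP}
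Let $p,q\in(0,\infty)$. For every L\'evy process or random walk on $\T^d$ and every $t$,
$$\big(\E[\W_p(\mu_t,\m)^q]\big)^{1/q}\lesssim\RR_p(A_t).$$
\end{thm}

\begin{thm}[Lower bound]\label{LOW}
Let $p\in(0,\infty)$, and let $X$ and $t$ be arbitrary as above.
\begin{itemize}
\item[\textnormal{(1)}] Let $T$ be independent of $X$ and uniform on $[t,2t]$, or on $\{t,\dots,2t\}$ for a random walk. Then
$$\E[\W_p(\mu_T,\m)]\gtrsim\RR_p(A_t).$$
\item[\textnormal{(2)}] Suppose that for some $\kappa>0$ and all $\xi\ne0$,
\begin{equation}\label{S}
t\Re\psi(\xi)\ge\kappa\min\{1,t|\psi(\xi)|\}\quad\text{or}\quad
t(1-|\varphi(\xi)|)\ge\kappa\min\{1,t|1-\varphi(\xi)|\}.
\end{equation}
Then $\E[\W_p(\mu_t,\m)]\gtrsim\RR_p(A_t)$, with a constant depending also on $\kappa$.
\end{itemize}
\end{thm}

\begin{rem}
(1) The function $A_t(s)$ is nonincreasing in $t$; see \eqref{mono}. Hence
$$\E[\W_p(\mu_T,\m)]\asymp\RR_p(A_t)$$
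for every process. In particular, the reverse H\"older inequality $\E[\W_p(\mu_T,\m)]\lesssim\E[\W_1(\mu_T,\m)]$ holds for all $1\le p<\infty$, with a constant independent of the process.

(2) Condition \eqref{S} holds at all times for symmetric L\'evy processes, more generally when $|\psi|\le C\Re\psi$, and for walks with $\varphi\ge0$. It holds for $t\ge1$ when $\inf_{\xi\ne0}\Re\psi(\xi)>0$ or $\sup_{\xi\ne0}|\varphi(\xi)|<1$.

(3) The averaging in Theorem \ref{LOW}(1) is necessary: if $X_t=t$ on $\T^1$, then $\mu_t=\m$ at integer times. The restriction $p<\infty$ is necessary too, since for independent uniform points on $\T^2$ the distances $\W_1$ and $\W_\infty$ have different orders \cite{AKT,LS}.
\end{rem}

Commutativity is not needed. Let $G$ be a compact connected Lie group with a bi-invariant Riemannian metric, Haar probability measure $\m$ and heat semigroup $P_s=e^{s\Delta/2}$. For a L\'evy process or random walk on $G$, introduce the Abel mean
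$$\bar\mu_t=\frac1t\int_0^\infty e^{-u/t}\delta_{X_u}\,\d u\qquad\text{or}\qquad
\bar\mu_t=\frac1t\sum_{k\ge0}\Big(1-\frac1t\Big)^k\delta_{X_k},$$
and set
\begin{equation}\label{AG}
A_t(s)=\E\|P_s\bar\mu_t-1\|_{L^2(\m)}^2 .
\end{equation}
On $\T^d$ this agrees with \eqref{A}; see Section 2.

\begin{thm}\label{GR}
With the definition \eqref{AG}, Theorems \ref{UP} and \ref{LOW}\textnormal{(1)} hold on every compact connected Lie group.
\end{thm}

For $p=2$, the next estimate gives the exact constant whenever the smallest scales contribute negligibly. It extends the linearization of Ambrosio, Stra and Trevisan \cite{AST} to all the processes above.

\begin{thm}\label{QUAD}
For every L\'evy process or random walk on $\T^d$, every $t$, and every $\vv>0$ with $A_t(\vv)\le1$,
$$\bigg|\big(\E[\W_2(\mu_t,\m)^2]\big)^{1/2}-\Big(\sum_{\xi\ne0}\frac{e^{-4\pi^2\vv|\xi|^2}}{4\pi^2|\xi|^2}\E|\widehat{\mu_t}(\xi)|^2\Big)^{1/2}\bigg|
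\lesssim\sqrt\vv+A_t(\vv)^{1/4}\RR_1(A_t).$$
\end{thm}

Next we turn to the processes of \cite{LW}, which are in general not Markov. Let $X^H$ be a standard $d$-dimensional fractional Brownian motion (fBM) with Hurst index $H\in(0,1)$. Let $S$ be an independent subordinator, with $\E e^{-\lambda S_t}=e^{-tB(\lambda)}$ for a Bernstein function $B$ such that $B(0)=0$. The subordinated fBM (sfBM) is $X^{B,H}_t=X^H_{S_t}$, projected to $\T^d$. We allow the addition of an independent symmetric L\'evy process $Y$, possibly zero, with exponent $\psi$. For $X=X^{B,H}+Y$, put
$$\mu_{0,t}=\frac1t\int_0^t\delta_{X_u}\,\d u,\qquad
\mu_{\tau,t}=\frac1{\lfloor t/\tau\rfloor}\sum_{k=1}^{\lfloor t/\tau\rfloor}\delta_{X_{k\tau}},\quad 0<\tau\le t.$$

\begin{thm}\label{SF}
Let $p\in(0,\infty)$ and $q\in[1,\infty)$. For all $B$, $\psi$, $t>0$ and $\tau\in[0,t]$,
$$\big(\E[\W_p(\mu_{\tau,t},\m)^q]\big)^{1/q}\asymp\RR_p(A_{\tau,t}),$$
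where $A_{\tau,t}$ is defined as in \eqref{A} from
$$a_{\tau,t}(\xi)=\frac\tau t+\frac1{1+t[B(|\xi|^{1/H})+\psi(\xi)]}.$$
The constants depend only on $d,p,q,H$.
\end{thm}

To evaluate these formulas, define for $\gamma\ge0$ and $t\ge2$
$$r_\gamma(t)=\begin{cases}t^{-1/2},& d<2+\gamma,\\ (t^{-1}\log t)^{1/2},& d=2+\gamma,\\ t^{-1/(d-\gamma)},& d>2+\gamma.\end{cases}$$
Summing over dyadic shells and optimizing in $\vv$ shows that
\begin{equation}\label{shell}
\sum_{2^j\le|\xi|<2^{j+1}}a_t(\xi)\asymp\frac{2^{j(d-\gamma)}}t\ \text{ for all }j\ge0
\quad\Longrightarrow\quad\RR_1(A_t)\asymp r_\gamma(t).
\end{equation}
For independent uniform points, $a_t(\xi)=1/(2t-1)$ when $\xi\neq0$, and we recover the classical rate $r_0$, including the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT}.

\begin{rem}
Let $p\ge1$ and $Y=0$.

(1) If $B(\lambda)\asymp\lambda^\alpha$ for $\lambda\ge1$, then for $t\ge2$ and $0<\tau\le t/2$, with constants depending on $B$ and $H$,
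$$\E[\W_p(\mu_{0,t},\m)]\asymp r_{\alpha/H}(t),\qquad
\E[\W_p(\mu_{\tau,t},\m)]\asymp r_{\alpha/H}(t)+r_0(t/\tau).$$
For $H\ne1/2$, the upper bound in \cite{LW} requires a pointwise lower bound on the L\'evy measure of $S$, and it is shown there to be sharp when $d>2+\alpha/H$. For $\tau>0$, that paper gives an upper bound for $p=2$.

(2) No power behaviour is needed. For the gamma subordinator, $B(\lambda)=\log(1+\lambda)$, the rate for $\mu_{0,t}$ is $(t^{-1}\log\log t)^{1/2}$ if $d=2$ and $(t\log t)^{-1/d}$ if $d\ge3$. For general $B\not\equiv0$, monotone convergence shows that the rate is $t^{-1/2}$ exactly when $\sum_{\xi\ne0}|\xi|^{-2}B(|\xi|^{1/H})^{-1}<\infty$.
\end{rem}

We now give three applications of Theorems \ref{UP}, \ref{LOW} and \ref{QUAD}. For the process generated by $-(-\Delta)^\alpha+Z$ on a compact manifold, with $Z\ne0$ divergence free, Schilling and Wu \cite{SW} proved the upper bound $r_{2\alpha}(t)$ for all $\alpha\in(0,1]$, and the matching lower bound for $\alpha>1/2$. The first corollary settles the remaining range for constant drifts on the torus. It shows that their lower bound does not extend to $\alpha<1/2$ when $d\ge3$.

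\begin{cor}\label{DRIFT}
Let $d\ge2$, $v\in\R^d\setminus\{0\}$, and $B(\lambda)\asymp\lambda^\alpha$ for $\lambda\ge1$, where $\alpha\in(0,1]$. Let $X_t=X_t^{B,1/2}+tv$. Then for $p\ge1$ and $t\ge2$, with constants depending also on $B$ and $v$,
$$\E[\W_p(\mu_t,\m)]\asymp r_{\max\{2\alpha,1\}}(t).$$
If $d=3$ and $\alpha<1/2$, then
$$\lim_{t\to\infty}\frac t{\log t}\,\E[\W_2(\mu_t,\m)^2]=\frac1{4\pi|v|}.$$
\end{cor}

The second application treats rotations and their random subsequences with no Diophantine condition. Write $\|x\|$ for the distance from $x\in\R$ to $\Z$. For $\omega\in\R^d$, let
$$\delta(K)=\min_{0<|\xi|\le K}\|\<\xi,\omega\>\|,\qquad
\Lambda_\beta(N)=\Big(\sum_{j\ge0}\frac{4^{-j}}{1+N\delta(2^j)^\beta}\Big)^{1/2}.$$

\begin{cor}\label{ROT}
Let $p\ge1$. The following estimates hold for all $\omega\in\R^d$ and $n\ge1$, with constants independent of $\omega$ and $n$.
\begin{itemize}
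\item[\textnormal{(1)}] If $X_k=k\omega$, then
$$\W_p(\mu_n,\m)\lesssim\Lambda_2(n^2)\lesssim\frac1{n+1}\sum_{k=n}^{2n}\W_1(\mu_k,\m).$$
\item[\textnormal{(2)}] Let $X_k=Z_k\omega$, where $Z$ is a random walk on $\Z$. Suppose that $\chi(x)=\E e^{2\pi\i xZ_1}$ satisfies $1-|\chi(x)|\asymp|1-\chi(x)|\asymp\|x\|^\beta$ for some $\beta\in(1,2]$. Then $\E[\W_p(\mu_n,\m)]\asymp\Lambda_\beta(n)$, with constants depending also on $\chi$.
\end{itemize}
\end{cor}

In dimensions one and two, rotations can equidistribute faster than independent points. The third application says that no other random walk can.

\begin{cor}\label{IID}
For a random walk on $\T^d$ whose step is not almost surely constant, there is $c>0$ such that $\max_{n\le k\le2n}\E[\W_1(\mu_k,\m)]\ge c\,r_0(n)$ for all $n\ge2$.
\end{cor}

We comment on earlier work. The PDE approach of \cite{AST} has produced sharp rates for diffusions \cite{WZ,WWZ}, subordinated diffusions \cite{WW,Wa1,SW}, fBM \cite{HMT} and sfBM \cite{LW}. Several of these papers work on general manifolds, which we do not. Their hypotheses make the relevant spectral sums behave like powers. Bounds for wider classes of ergodic processes appear in \cite{Wa2,PP}. Random walks on compact groups are treated for $p=2$ in \cite{Bo1}, and random subsequences of rotations of the circle, under Diophantine conditions, in \cite{WuZ,Bo2}. For rotations themselves, see \cite{BS,Gr,BG}. For $1\le p\le2$ and $q\le2$, Theorem \ref{UP} follows quickly from known smoothing inequalities \cite{Pe,BL,Bo1}. To our knowledge, the upper bound for large exponents and the lower bound are new in this generality, even for symmetric L\'evy processes.

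The proof starts, as in \cite{AST,HMT,LW}, from $L^q$ norms of the gradient of the solution to a Poisson equation. The Littlewood--Paley inequality reduces these norms to the smoothed empirical density at a single scale. The main new step, Proposition \ref{KEY}, bounds all moments of this density in terms of the second moment quantity $A_t(s)$. Taking absolute values in Fourier expansions would lose the cancellation contained in $\Re(1+t\psi)^{-1}$. We use instead the classical martingale approximation by resolvents \cite{KV}, together with a sup-norm bound on the resolvent which comes from positivity and a comparison of two time horizons.

The paper is arranged as follows. Section 2 collects analytic estimates and second moment formulas. Sections 3 and 4 contain the upper and lower bounds, and prove Theorems \ref{UP}, \ref{LOW}, \ref{GR} and \ref{QUAD}. Section 5 proves Theorem \ref{SF}, and Section 6 the corollaries. An elementary comparison of kernels is left to the appendix.

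\section{Preparations}

In Sections 2--4 we work on a group $G$ as in Theorem \ref{GR}, of dimension $d\ge1$ and with identity $o$. On $\T^d$, read $xy$ as $x+y$. A L\'evy process or random walk on $G$ starts at $o$ and has stationary independent increments $X_u^{-1}X_{u+v}$; L\'evy processes have c\`adl\`ag paths. We write $\|\cdot\|_q$ for the norm of $L^q(\m)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\m)$. For a random function $F$, let $\tn F_q=(\E\|F\|_q^q)^{1/q}$.

We have $P_s\mu(x)=\int g_s(x^{-1}y)\,\mu(\d y)$, where the heat kernel satisfies $g_s(x^{-1})=g_s(x)$ and $g_s(xy)=g_s(yx)$. Put $f_s=g_s-1$. Since $G$ has nonnegative Ricci curvature, the Li--Yau inequality $|\nabla g_s|^2/g_s-\Delta g_s\le(d/s)g_s$ and the Gaussian upper bound hold \cite{LY}. Therefore, for $q>0$,
\begin{equation}\label{heat}
s\mapsto s^{d/2}g_s(x)\text{ is nondecreasing},\quad
\int\frac{|\nabla g_s|^2}{g_s}\,\d\m\le\frac ds,\quad
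\int\rho(o,\cdot)^qg_s\,\d\m\lesssim s^{q/2}.
\end{equation}
Let $E_1,\dots,E_d$ be an orthonormal frame of left-invariant vector fields. They commute with $P_s$, and $\Delta=\sum_iE_i^2$. By \eqref{heat}, $\|\nabla g_s\|_1\le\sqrt{d/s}$, so that
\begin{equation}\label{grad}
\|E_iP_sF\|_q\le\sqrt{d/s}\,\|F\|_q,\qquad 1\le q\le\infty.
\end{equation}

Given a probability measure $\mu$, put $D_s=P_s\mu-1$, and let $u_\vv$ be the mean zero solution of $-\Delta u=D_\vv$. Expanding in eigenfunctions gives
\begin{equation}\label{L2}
\|\nabla u_\vv\|_2^2=\int_\vv^\infty\|D_s\|_2^2\,\d s.
\end{equation}
The first lemma is known; on $\T^d$ it is \cite[Lemma 2.1]{HMT}.

\begin{lem}\label{PDE}
There is $C=C(G)$ such that for all $q\ge2$ and $\vv,L>0$,
$$\W_q(\mu,\m)\lesssim\sqrt\vv+\|\nabla u_\vv\|_q,\qquad
\W_1(\mu,\m)\ge\frac1L\|\nabla u_\vv\|_2^2-\frac C{L^3}\|\nabla u_\vv\|_4^4.$$
\end{lem}
\begin{proof}
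By \eqref{heat}, $\W_q(\mu,P_\vv\mu)\lesssim\sqrt\vv$, and by \cite[Theorem 2]{Le}, $\W_q(P_\vv\mu,\m)\le q\|\nabla u_\vv\|_q$. This proves the first bound. The Lusin approximation of Sobolev functions (see \cite[Section 5]{AST}) provides an $L$-Lipschitz function $F$ with $\m(F\ne u_\vv)\lesssim L^{-4}\|\nabla u_\vv\|_4^4$. As $P_\vv F$ is also $L$-Lipschitz,
$$L\W_1(\mu,\m)\ge(F,D_\vv)\ge\|\nabla u_\vv\|_2^2-\int_{\{F\ne u_\vv\}}\big(|\nabla u_\vv|^2+L|\nabla u_\vv|\big)\,\d\m.$$
H\"older's inequality bounds the last integral by $CL^{-2}\|\nabla u_\vv\|_4^4$.
\end{proof}

The next two estimates separate the scales. Both are standard facts about Besov spaces, written in the form we need.

\begin{lem}\label{LP}
For $q\in[2,\infty)$, $\vv>0$ and $p\in(0,1)$,
\begin{align}
\|\nabla u_\vv\|_q^2&\lesssim\int_\vv^\infty\|D_s\|_q^2\,\d s,\label{LP1}\\
\W_p(\mu,\m)&\asymp\int_0^\infty s^{p/2-1}\|D_s\|_1\,\d s.\label{LP2}
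\end{align}
\end{lem}
\begin{proof}
For mean zero $F$, Stein's Littlewood--Paley inequality \cite[Chapter IV]{St} and Minkowski's inequality give
$$\|F\|_q^2\lesssim\Big\|\int_0^\infty s|\partial_sP_sF|^2\,\d s\Big\|_{q/2}\le\int_0^\infty s\|\partial_sP_sF\|_q^2\,\d s.$$
For $F=E_iu_\vv$ we have $\partial_sP_sF=-\frac12E_iP_{s/2}D_{\vv+s/2}$. Thus \eqref{LP1} follows from \eqref{grad}.

By Kantorovich duality, $\W_p(\mu,\m)$ is the supremum of $\int F\,\d(\mu-\m)$ over functions with $|F(x)-F(y)|\le\rho(x,y)^p$. For such $F$, \eqref{heat} and the Cauchy--Schwarz inequality yield
$$\|E_iP_sF\|_\infty\le\int\rho(o,\cdot)^p|\nabla g_s|\,\d\m\lesssim s^{(p-1)/2}.$$
Hence $\|\Delta P_sF\|_\infty\lesssim s^{p/2-1}$, by \eqref{grad}. Differentiating $s\mapsto\int P_{2s}F\,\d(\mu-\m)$, we get
$$\int F\,\d(\mu-\m)=-\int_0^\infty(\Delta P_sF,D_s)\,\d s\lesssim\int_0^\infty s^{p/2-1}\|D_s\|_1\,\d s.$$
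Conversely, let $F=\int_0^Ks^{p/2-1}P_s(\operatorname{sgn}D_s)\,\d s$. By \eqref{grad},
$$|F(x)-F(y)|\lesssim\int_0^\infty s^{p/2-1}\min\{1,\rho(x,y)s^{-1/2}\}\,\d s\lesssim\rho(x,y)^p,$$
and $\int F\,\d(\mu-\m)=\int_0^Ks^{p/2-1}\|D_s\|_1\,\d s$. Let $K\to\infty$.
\end{proof}

The following variant of the estimates in \cite{AST,Pe} is used only for Theorem \ref{QUAD}.

\begin{lem}\label{LIN}
For every $\vv>0$,
$$\big|\W_2(P_\vv\mu,\m)-\|\nabla u_\vv\|_2\big|\le2\|D_\vv\|_2^{1/2}\|\nabla u_\vv\|_4.$$
\end{lem}
\begin{proof}
Put $a=\|\nabla u_\vv\|_2$ and $b=\|D_\vv\|_2^{1/2}\|\nabla u_\vv\|_4$. We may assume $a>0$. The densities $\varrho_\theta=1+\theta D_\vv$, $0\le\theta\le1$, solve the continuity equation with velocity $\nabla u_\vv/\varrho_\theta$. Since $\varrho_\theta\ge1-\theta$, we have $1/\varrho_\theta\le1+|D_\vv|/(1-\theta)$. Therefore
$$\W_2(P_\vv\mu,\m)\le\int_0^1\Big(\int\frac{|\nabla u_\vv|^2}{\varrho_\theta}\,\d\m\Big)^{1/2}\d\theta
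\le\int_0^1\Big(a+\frac b{\sqrt{1-\theta}}\Big)\d\theta=a+2b.$$
Now let $\tilde\varrho_\theta$ be the densities along the $\W_2$-geodesic from $\m$ to $P_\vv\mu$. The functional $\int\varrho^2\,\d\m$ is displacement convex under nonnegative Ricci curvature \cite{CMS}, so $\|\tilde\varrho_\theta-1\|_2\le\|D_\vv\|_2$. Integrating $\nabla u_\vv$ along the transport geodesics gives
$$a^2=(u_\vv,D_\vv)\le\W_2(P_\vv\mu,\m)\int_0^1\Big(\int|\nabla u_\vv|^2\tilde\varrho_\theta\,\d\m\Big)^{1/2}\d\theta\le\W_2(P_\vv\mu,\m)(a+b).$$
Thus $\W_2(P_\vv\mu,\m)\ge a^2/(a+b)\ge a-b$.
\end{proof}

We finish with second moments. Call $A$ a \emph{profile} if $A\not\equiv0$ and $A(s)=\E\|P_s\mu'-1\|_2^2$ for some random probability measure $\mu'$. A profile is positive, continuous and nonincreasing, and it decays exponentially at infinity. Moreover $1+A(s)=\E\iint g_{2s}(y^{-1}z)\,\mu'(\d y)\mu'(\d z)$, so \eqref{heat} gives
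\begin{equation}\label{doub}
1+A(cs)\le c^{-d/2}(1+A(s)),\qquad 0<c\le1.
\end{equation}

Let $X$ be a L\'evy process or random walk, and let $A_t$ be given by \eqref{AG}. For a walk, this definition makes sense for all real $t\ge1$. Put $c_s(u)=\E f_{2s}(X_{|u|})$. Then
$$c_s(u-v)=\E\,(P_s\delta_{X_u}-1,P_s\delta_{X_v}-1),$$
and hence
\begin{equation}\label{cov}
A_t(s)=\frac1{2t}\int_\R e^{-|u|/t}c_s(u)\,\d u\quad\text{or}\quad
A_t(s)=\frac1{2t-1}\sum_{k\in\Z}\Big(1-\frac1t\Big)^{|k|}c_s(k).
\end{equation}
On $\T^d$, inserting the Fourier series of $f_{2s}$ turns \eqref{cov} into \eqref{A}.

The function $c_s$ is positive definite, and in continuous time it is continuous. So $c_s(u)=\int e^{\i uy}\sigma_s(\d y)$ for a finite nonzero measure $\sigma_s$ on $\R$, or on $[-\pi,\pi]$. Consequently
\begin{equation}\label{spec}
\E\|P_s\mu_t-1\|_2^2=\int\Phi_t\,\d\sigma_s,\qquad A_t(s)=\int\Pi_t\,\d\sigma_s,
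\end{equation}
where $\Phi_t(y)=\sin^2(ty/2)/(t^2w(y))$ and
$$w(y)=\frac{y^2}4,\quad\Pi_t=\frac1{1+4t^2w}\qquad\text{or}\qquad w(y)=\sin^2\frac y2,\quad\Pi_t=\frac1{1+4t(t-1)w}.$$
In particular $A_t$ is a profile, and for $t'\le t$,
\begin{equation}\label{mono}
A_t(s)\le A_{t'}(s),\qquad\text{and for walks}\quad(2t'-1)^2A_{t'}(s)\le(2t-1)^2A_t(s).
\end{equation}
The last inequality holds because $\Pi_{t'}/\Pi_t$ is largest at $w=1$.

\section{Upper bounds}

\subsection{Moments of the density at a single scale}

\begin{prp}\label{KEY}
For each $q\ge2$ there is a constant $C_q$, depending only on $q$, such that for every L\'evy process or random walk on $G$ and all $t$, $s>0$ and $x\in G$,
$$\big(\E|P_{3s}\mu_t(x)-1|^q\big)^{1/q}\le C_q\big(A_t(s)^{1/2}+A_t(s)\big).$$
\end{prp}

We prove this for random walks and then pass to the limit. Let
$$QF(x)=\E F(xX_1),\qquad\Gamma(F)=Q(F^2)-(QF)^2.$$
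For real $t\ge1$, with $r=1-1/t$, define the resolvent
$$U_t=\frac1t\sum_{k\ge0}r^kQ^k=\big[I+(t-1)(I-Q)\big]^{-1}.$$
The operators $Q$, $U_t$ and their adjoints are Markov operators preserving $\m$. They commute with $P_s$ and with left translations. In the next lemma, $s$ is fixed and $A_t$ stands for $A_t(s)$.

\begin{lem}\label{RES}
For real $t\ge1$,
\begin{gather}
\|U_tf_s\|_2^2+\frac{(t-1)^2}{2t-1}\int\Gamma(U_tf_s)\,\d\m=A_t,\label{R1}\\
0\le U_tg_{2s}\le2(1+A_t),\label{R2}
\end{gather}
and for real $t>1$,
\begin{equation}\label{R3}
\|U_tf_{2s}\|_\infty\le4\max\{A_t^{1/2},A_t\}.
\end{equation}
\end{lem}
\begin{proof}
(i) Let $h=U_tf_s$, so that $f_s/t=h-rQh$. Then
$$P_s\bar\mu_t(x^{-1})-1=\frac1t\sum_{k\ge0}r^kf_s(xX_k)=h(x)+\sum_{k\ge1}r^k\big[h(xX_k)-Qh(xX_{k-1})\big].$$
The brackets are martingale differences with conditional variances $\Gamma(h)(xX_{k-1})$. Take the second moment and integrate in $x$. Since $\sum_{k\ge1}r^{2k}=(t-1)^2/(2t-1)$, we obtain \eqref{R1}.

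(ii) Consider the self-adjoint operator
$$V=\frac1{2t-1}\Big(I+\sum_{k\ge1}r^k\big(Q^k+Q^{*k}\big)\Big).$$
For real $F\in L^2(\m)$, expanding the square shows that
$$(F,VF)=\E\int\Big|\frac1t\sum_{k\ge0}r^kF(xX_k)\Big|^2\m(\d x).$$
So $V$ is nonnegative definite and $(g_s,Vg_s)=1+A_t$. Also $V$ commutes with $P_s$ and with left translations. The Cauchy--Schwarz inequality for the form $(\cdot,V\cdot)$ now gives
$$Vg_{2s}(x)=\big(g_s(x^{-1}\cdot),Vg_s\big)\le(g_s,Vg_s)=1+A_t.$$
Comparing coefficients, $U_tF\le2VF$ whenever $F\ge0$. This proves \eqref{R2}.

(iii) By \eqref{R2}, $\|U_tf_{2s}\|_\infty\le1+2A_t$, which suffices if $A_t\ge1$. Suppose that $A_t<1$. Define a shorter time $t'\in[1,t]$ and a number $\theta\in[0,1]$ by
$$2t'-1=\max\big\{1,(2t-1)A_t^{1/2}\big\},\qquad\theta=\frac{t'-1}{t-1}.$$
By \eqref{mono}, $A_{t'}\le1$. Moreover $\theta\le A_t^{1/2}$: either $t'=1$ and $\theta=0$, or $\theta\le(2t'-1)/(2t-1)=A_t^{1/2}$. Since $U_{t'}^{-1}=\theta U_t^{-1}+(1-\theta)I$, we have the resolvent identity
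$$U_tf_{2s}=\theta\,U_{t'}f_{2s}+(1-\theta)\,U_{t'}U_tf_{2s}.$$
By \eqref{R2} at time $t'$, the first term is at most $3\theta$ in absolute value. For the second, write
$$U_{t'}U_tf_{2s}(x)=\big(f_s(x^{-1}\cdot),U_{t'}U_tf_s\big)=\big((U_{t'}^*f_s)(x^{-1}\cdot),U_tf_s\big).$$
The symmetries of the heat kernel give $U_{t'}^*f_s(y)=U_{t'}f_s(y^{-1})$. Hence, by \eqref{R1},
$$\|U_{t'}U_tf_{2s}\|_\infty\le\|U_{t'}f_s\|_2\|U_tf_s\|_2\le(A_{t'}A_t)^{1/2}\le A_t^{1/2}.$$
Adding the two bounds proves \eqref{R3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{KEY}]
\textbf{Part 1.} Let $X$ be a random walk, let $t=n$ be an integer, and write $A=A_n(s)$. If $n=1$, then $\|f_{3s}\|_\infty\le\|f_{2s}\|_\infty\le\|f_s\|_2^2=A$, and we are done. Let $n\ge2$ and
$$h=U_nf_{3s}=P_sU_nf_{2s}=P_{2s}U_nf_s.$$
By \eqref{R3}, $\|h\|_\infty\le4(A^{1/2}+A)$. From $f_{3s}/n=h-Qh+Qh/n$ we get
\begin{equation}\label{dec}
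P_{3s}\mu_n(x^{-1})-1=M_n+Qh(x)-Qh(xX_n)+\frac1n\sum_{k=1}^nQh(xX_k),
\end{equation}
where $M_j=\sum_{k=1}^j[h(xX_k)-Qh(xX_{k-1})]$. This is a martingale with increments bounded by $2\|h\|_\infty$, and its predictable variation is $\<M\>_n=\sum_{k=0}^{n-1}\Gamma(h)(xX_k)$.

Note that $\Gamma(F)(x)$ is the variance of $F(xX_1)$, and that $P_{2s}F(x)=\int g_{2s}(z)F(zx)\,\m(\d z)$. By convexity of the variance, $\Gamma(h)\le P_{2s}\Gamma(U_nf_s)$. Also $(1-1/n)^k\ge1/e$ for $k<n$. Using \eqref{R2} and then \eqref{R1}, we obtain, everywhere on $G$,
\begin{align*}
\sum_{k=0}^{n-1}Q^k\Gamma(h)&\le en\,U_nP_{2s}\Gamma(U_nf_s)\le en\,\|U_ng_{2s}\|_\infty\int\Gamma(U_nf_s)\,\d\m\\
&\le2e(1+A)\,\frac{n(2n-1)}{(n-1)^2}\,A\le12eA(1+A).
\end{align*}
For an integer $l\ge1$, expand $\<M\>_n^l$, order the $l$ time indices, and apply the Markov property $l$ times. This is Khasminskii's argument, and it gives
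$$\E\<M\>_n^l\le l!\,[12eA(1+A)]^l.$$
The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bu} states that
$$\E|M_n|^q\le C_q'\Big(\E\<M\>_n^{q/2}+\E\max_{k\le n}|M_k-M_{k-1}|^q\Big).$$
So the $L^q(\P)$ norm of $M_n$ is at most $C_q''(A^{1/2}+A)$. The other terms in \eqref{dec} add up to at most $3\|h\|_\infty$. This proves the assertion for walks.

\textbf{Part 2.} Let $X$ be a L\'evy process. Apply Part 1 to the walk $(X_{kt/n})_{k\ge0}$ at time $n$, and let $n\to\infty$. The paths are c\`adl\`ag, so the smoothed empirical densities converge boundedly to $P_{3s}\mu_t(x)$. The function $c_s$ is bounded and continuous, so by \eqref{cov} the profiles converge to $A_t(s)$. As $C_q$ does not depend on the walk, the inequality passes to the limit.
\end{proof}

\subsection{From a single scale to the Wasserstein distance}

Let $\mu$ be a random probability measure, $D_s=P_s\mu-1$, and let $A$ be a profile. Consider the following condition: for each $q\ge2$ there is $K_q\ge1$ such that
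\begin{equation}\label{M}
\tn{D_{K_qs}}_q\le K_q\big(A(s)^{1/2}+A(s)\big),\qquad s>0.
\end{equation}
Since $\|D_s\|_q$ is nonincreasing in $s$, the number $K_q$ may always be enlarged. Put $s_*=\inf\{s>0:A(s)\le1\}$. From the definition of $\RR_p$,
\begin{equation}\label{sstar}
s_*\le\RR_1(A)^2,\qquad\tfrac2p\,s_*^{p/2}\le\RR_p(A)\quad(0<p<1).
\end{equation}

\begin{prp}\label{TRU}
Assume \eqref{M}, and let $q\ge2$ and $c\in(0,1]$. For positive $s,\vv\ge cs_*$,
\begin{equation}\label{two}
\tn{D_s}_q\lesssim\min\{1,A(s/K_q)\}^{1/2},\qquad\tn{\nabla u_\vv}_q\lesssim\RR_1(A).
\end{equation}
Moreover, $(\E[\W_p(\mu,\m)^q])^{1/q}\lesssim\RR_p(A)$ for $0<p\le q$. The constants may depend on $K_q$, and in \eqref{two} on $c$.
\end{prp}
\begin{proof}
If $s\ge cs_*$, then $A(s/c)\le1$, and \eqref{doub} gives $A(s/K_q)\le2(K_q/c)^{d/2}$. So \eqref{M} implies the first bound in \eqref{two}. By \eqref{LP1} and Minkowski's inequality in $L^{q/2}(\P)$,
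$$\tn{\nabla u_\vv}_q^2\lesssim\int_\vv^\infty\tn{D_s}_q^2\,\d s\lesssim\int_0^\infty\min\{1,A(s/K_q)\}\,\d s=K_q\RR_1(A)^2.$$
For $1\le p\le q$, use $\W_p\le\W_q$ and Lemma \ref{PDE} with $\vv=\RR_1(A)^2\ge s_*$. For $p<1$, use \eqref{LP2} and $\|D_s\|_1\le2$ to get
$$\big(\E[\W_p(\mu,\m)^q]\big)^{1/q}\lesssim s_*^{p/2}+\int_{s_*}^\infty s^{p/2-1}\tn{D_s}_q\,\d s\lesssim\RR_p(A).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{UP}, on any $G$]
By Proposition \ref{KEY}, condition \eqref{M} holds for $\mu=\mu_t$ and $A=A_t$, with $K_q$ depending only on $q$. By Jensen's inequality we may assume $q\ge\max\{p,2\}$. Apply Proposition \ref{TRU}.
\end{proof}

\section{Lower bounds}

\begin{prp}\label{TRL}
Assume \eqref{M}, and suppose that $\tn{D_s}_2^2\ge c_0A(s)$ for some $c_0>0$ and all $s>0$. Then $\E[\W_p(\mu,\m)]\gtrsim\RR_p(A)$ for every $p>0$, with a constant that may depend on $c_0$ and $K_4$.
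\end{prp}
\begin{proof}
Write $R=\RR_p(A)$. For $p\ge1$ it suffices to consider $p=1$. Take $\vv=R^2/2\ge s_*/2$. By \eqref{L2} and \eqref{two},
$$\E\|\nabla u_\vv\|_2^2\ge c_0\int_\vv^\infty\min\{1,A(s)\}\,\d s\ge\frac{c_0R^2}2,\qquad\E\|\nabla u_\vv\|_4^4\lesssim R^4.$$
Lemma \ref{PDE} gives $\E[\W_1(\mu,\m)]\ge c_0R^2/(2L)-CR^4/L^3$. Choose $L$ to be a large multiple of $R$.

For $p<1$, define $\vv$ by $\frac2p\vv^{p/2}=R/2$. Then $\vv\ge2^{-2/p}s_*$, by \eqref{sstar}. Put
$$J_q=\int_\vv^\infty s^{p/2-1}\tn{D_s}_q\,\d s.$$
The hypothesis gives $J_2\ge\sqrt{c_0}\,R/2$, and \eqref{two} gives $J_4\lesssim R$. Two applications of H\"older's inequality yield $J_2\le J_1^{1/3}J_4^{2/3}$. Hence $J_1\gtrsim R$, and \eqref{LP2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LOW}\textnormal{(1)}, on any $G$]
Let $\mu=\mu_T$ and $A=A_t$. Since $A_T\le A_t$ by \eqref{mono}, Proposition \ref{KEY} gives \eqref{M} after conditioning on $T$. By \eqref{spec} and Lemma \ref{KER}(ii) in the appendix,
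$$\tn{D_s}_2^2=\int\E\Phi_T\,\d\sigma_s\gtrsim\int\Pi_t\,\d\sigma_s=A_t(s).$$
Apply Proposition \ref{TRL}. Together with Section 3, this also proves Theorem \ref{GR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LOW}\textnormal{(2)}]
By Propositions \ref{KEY} and \ref{TRL}, it is enough to show that $\E|\widehat{\mu_t}(\xi)|^2\ge c(\kappa)a_t(\xi)$ for each $\xi\ne0$. Write $\psi=\psi(\xi)$ or $\varphi=\varphi(\xi)$, and let $z(u)=e^{-u\psi}$ or $\varphi^u$. Then $\E|\widehat{\mu_t}(\xi)|^2$ is the mean of $\Re z(|u-v|)$ over pairs of times up to $t$. Also $a_t(\xi)=\E|\widehat{\bar\mu_t}(\xi)|^2\le1$.

If $t|\psi|\le1/2$, or $t|1-\varphi|\le1/2$, then $|1-z(u)|\le1/2$ for $0\le u\le t$. So $\E|\widehat{\mu_t}(\xi)|^2\ge1/2$, which suffices.

Otherwise \eqref{S} shows that $\Re\psi$, or $1-|\varphi|$, is at least $\kappa/(2t)$. For $u\ge0$ we have $z(u)=\int e^{\i uy}k(y)\,\d y$, where
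$$k(y)=\frac{\Re\psi}{\pi|\psi+\i y|^2}\ \text{ on }\R\qquad\text{or}\qquad k(y)=\frac{1-|\varphi|^2}{2\pi|e^{\i y}-\varphi|^2}\ \text{ on }[-\pi,\pi].$$
Thus $\E|\widehat{\mu_t}(\xi)|^2=\int\Phi_tk\,\d y$ and $a_t(\xi)=\int\Pi_tk\,\d y$. In both cases $|(\log k)'|\le4t/\kappa$. Split the domain into intervals of length $2\pi/t$. On each of them $k$ varies by a factor of at most $e^{8\pi/\kappa}$, and Lemma \ref{KER}(iii) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{QUAD}]
The sum in the statement equals $\tn{\nabla u_\vv}_2^2$ for $\mu=\mu_t$. By Lemma \ref{LIN}, the bound $\W_2(\mu,P_\vv\mu)\lesssim\sqrt\vv$ and the Cauchy--Schwarz inequality, the left-hand side is at most a constant times
$$\sqrt\vv+\tn{D_\vv}_2^{1/2}\,\tn{\nabla u_\vv}_4.$$
By \eqref{spec} and Lemma \ref{KER}(i), $\tn{D_\vv}_2^2\lesssim A_t(\vv)$. The assumption $A_t(\vv)\le1$ means that $\vv\ge s_*$, so $\tn{\nabla u_\vv}_4\lesssim\RR_1(A_t)$ by \eqref{two}.
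\end{proof}

\section{The sfBM case: proof of Theorem \ref{SF}}

In this section constants may also depend on $H$. The Markov property is no longer available, so we verify \eqref{M} by the Fourier expansion used in \cite{HMT,LW}. Because only one scale is involved, no convolution inequalities are needed.

Let $0<\tau\le t$ and $n=\lfloor t/\tau\rfloor$. For $c>0$, integers $k\ge0$ and $\xi\in\Z^d$, put
$$\gamma_c(k,\xi)=e^{-k\tau\psi(\xi)}\,\E\exp\big(-c|\xi|^2S_{k\tau}^{2H}\big).$$
The next lemma takes the place of the pointwise estimate \cite[Lemma 3.1]{LW}, and it holds for every subordinator.

\begin{lem}\label{REN}
For $\xi\ne0$, with constants depending only on $c$ and $H$,
$$\frac1n\sum_{k=0}^{n-1}\gamma_c(k,\xi)\asymp a_{\tau,t}(\xi).$$
\end{lem}
\begin{proof}
Let $\lambda=|\xi|^{1/H}$, $z=e^{-\tau\psi(\xi)}\in(0,1]$, and $V(x)=\sum_{k<n}z^k\P(S_{k\tau}\le x)$. The strong Markov property at the first $k$ with $S_{k\tau}>x$ gives $V(x+y)\le V(x)+V(y)$. Hence, for every nonincreasing $\phi\ge0$,
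$$\phi(1)V(1/\lambda)\le\sum_{k<n}z^k\,\E\phi(\lambda S_{k\tau})\le\sum_{j\ge0}\phi(j)V\Big(\frac{j+1}\lambda\Big)\le V(1/\lambda)\sum_{j\ge0}(j+1)\phi(j).$$
Apply this with $\phi(x)=e^{-cx^{2H}}$ and with $\phi(x)=e^{-x}$. Writing $b=B(\lambda)+\psi(\xi)$, we obtain
$$\frac1n\sum_{k<n}\gamma_c(k,\xi)\asymp\frac1n\sum_{k<n}e^{-k\tau b}\asymp\frac1n+\frac1{1+n\tau b}\asymp a_{\tau,t}(\xi).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{SF}]
First let $\tau>0$. Put $\mu=\mu_{\tau,t}$ and $A(s)=\tn{D_s}_2^2$. We have
$$\E|\widehat\mu(\xi)|^2=\frac1{n^2}\sum_{j,k=1}^n\gamma_{2\pi^2}(|j-k|,\xi),$$
and $\gamma_c(k,\xi)$ is nonnegative and nonincreasing in $k$. By Lemma \ref{REN},
\begin{equation}\label{F1}
A(s)\asymp A_{\tau,t}(s),\qquad s>0.
\end{equation}

Let $q$ be an even integer and $s'=2q^2s$. Then
$$\tn{D_{s'}}_q^q=\sum_{\substack{\xi_1,\dots,\xi_q\ne0\\ \xi_1+\dots+\xi_q=0}}e^{-2\pi^2s'\sum_i|\xi_i|^2}\,\frac1{n^q}\sum_{k_1,\dots,k_q=1}^n\E\,e^{-2\pi\i\sum_i\<\xi_i,X_{k_i\tau}\>}.$$
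All the expectations are nonnegative, because $X^{B,H}$ is centered Gaussian given $S$ and $Y$ is a symmetric L\'evy process. At the cost of a factor $q!$, we may therefore assume $k_1\le\dots\le k_q$. With $\eta_j=\xi_1+\dots+\xi_j$, summation by parts gives
$$\sum_{i=1}^q\<\xi_i,X_{k_i\tau}\>=-\sum_{j=1}^{q-1}\<\eta_j,X_{k_{j+1}\tau}-X_{k_j\tau}\>.$$
The local nondeterminism of fBM (see \cite[(2.18)]{HMT}) says that, for $0\le t_1\le\dots\le t_q$,
$$\operatorname{Var}\Big(\sum_{j=1}^{q-1}\<\eta_j,X^H_{t_{j+1}}-X^H_{t_j}\>\Big)\ge c(H,q)\sum_{j=1}^{q-1}|\eta_j|^2(t_{j+1}-t_j)^{2H}.$$
Apply it given $S$, with $t_j=S_{k_j\tau}$, and use the independence of the increments of $S$ and of $Y$. For some $c=c(H,q)>0$, the expectation is then at most $\prod_{j<q}\gamma_c(k_{j+1}-k_j,\eta_j)$.

Now sum over $k_1$ and over the gaps $k_{j+1}-k_j$, using Lemma \ref{REN} when $\eta_j\ne0$ and $\gamma_c=1$ when $\eta_j=0$. Since $\sum_j|\eta_j|^2\le q^2\sum_i|\xi_i|^2$, we arrive at
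$$\tn{D_{s'}}_q^q\lesssim\sum_{\eta_1,\dots,\eta_{q-1}}\ \prod_{j:\,\eta_j\ne0}e^{-4\pi^2s|\eta_j|^2}a_{\tau,t}(\eta_j).$$
The sum runs over sequences in which consecutive terms of $\eta_0=0,\eta_1,\dots,\eta_{q-1}$ are distinct. Each pair $(\eta_{2i},\eta_{2i+1})$ therefore contains a nonzero term, so at least $q/2$ of the $\eta_j$ are nonzero. By \eqref{F1},
\begin{equation}\label{F2}
\tn{D_{2q^2s}}_q^q\lesssim\sum_{i=q/2}^{q-1}A(s)^i\lesssim\big(A(s)^{1/2}+A(s)\big)^q.
\end{equation}

The constants in \eqref{F1} and \eqref{F2} do not depend on $\tau$, and $X$ has c\`adl\`ag paths. Letting $\tau=t/n\to0$, we obtain both estimates for $\tau=0$ as well. In all cases, then, $A$ is a profile, \eqref{M} holds, and $\tn{D_s}_2^2=A(s)$. Propositions \ref{TRU} and \ref{TRL}, together with \eqref{F1}, prove the theorem.
\end{proof}

\section{Applications: proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{DRIFT}]
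Here $\psi(\xi)=b(|\xi|)-2\pi\i\<v,\xi\>$, where $b(K)=B(2\pi^2K^2)\asymp K^{2\alpha}$ for $K\ge1/2$. Since $\Re\psi(\xi)\ge b(1)>0$ for $\xi\ne0$, condition \eqref{S} holds. By \eqref{asimple},
$$a_t(\xi)\asymp\frac{\Theta(\xi)}t,\qquad\Theta(\xi):=\Re\frac1{\psi(\xi)}=\frac{b(|\xi|)}{b(|\xi|)^2+4\pi^2\<v,\xi\>^2}.$$
If $\alpha\ge1/2$, then $\Theta(\xi)\asymp|\xi|^{-2\alpha}$, and \eqref{shell} applies with $\gamma=2\alpha$.

Let $\alpha<1/2$, and regard $\Theta$ as a function on $\R^d\setminus\{0\}$. Since $B$ is concave and unbounded, $\Theta$ varies by a factor $1+o(1)$ on the unit cube centered at $\xi$, as $|\xi|\to\infty$. So sums over large dyadic shells may be replaced by integrals. As $b(K)=o(K)$, the mean of $\Theta$ over the sphere of radius $K$ is comparable to
$$\int_0^1\frac{b(K)\,\d x}{b(K)^2+4\pi^2|v|^2K^2x^2}=\frac{\arctan\big(2\pi|v|K/b(K)\big)}{2\pi|v|K}=\frac{1+o(1)}{4|v|K},$$
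and it equals this integral when $d=3$. Thus \eqref{shell} applies with $\gamma=1$, and Theorems \ref{UP} and \ref{LOW}(2) give the rate.

Now let $d=3$ and $\vv=\sqrt{\log t}/t$. Then $A_t(\vv)\asymp1/(t\vv)\to0$, so the error in Theorem \ref{QUAD} is $o((t^{-1}\log t)^{1/2})$. Uniformly in $\xi\neq0$,
$$\E|\widehat{\mu_t}(\xi)|^2=2\Re\Big(\frac1{t\psi(\xi)}-\frac{1-e^{-t\psi(\xi)}}{t^2\psi(\xi)^2}\Big)=\frac{2\Theta(\xi)}t\big(1+O(t^{-1})\big).$$
By the computation above, the sum of $\Theta(\xi)/(4\pi^2|\xi|^2)$ over the $j$-th dyadic shell tends to $\log2/(4\pi|v|)$. Hence the sum in Theorem \ref{QUAD} is asymptotic to
$$\frac2t\cdot\frac{\log\vv^{-1/2}}{4\pi|v|}\sim\frac{\log t}{4\pi|v|\,t}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{ROT}]
By \eqref{asimple}, $a_n(\xi)\asymp(1+N\|\<\xi,\omega\>\|^\beta)^{-1}$, where $(N,\beta)=(n^2,2)$ in case (1) and $N=n$ in case (2). In case (2), condition \eqref{S} holds. So it suffices to prove $\RR_1(A_n)\asymp\Lambda_\beta(N)$.

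Let $b(K)=(1+N\delta(K)^\beta)^{-1}$ for $K\ge1$, and $b(K)=0$ for $K<1$. This function is nondecreasing, and $\int_0^\infty b(s^{-1/2})\,\d s\asymp\Lambda_\beta(N)^2$. We claim that, with $K=s^{-1/2}$,
\begin{equation}\label{rot}
b(K)\lesssim\min\{1,A_n(s)\}\lesssim\sum_{j\ge0}2^{jd}e^{-4^j}b(2^{j+1}K).
\end{equation}
Integrating \eqref{rot} in $s$ gives the result.

The left inequality follows by keeping one term in \eqref{A}. The right one is trivial if $b(2K)\ge1/2$, so suppose that $b(2K)<1/2$. Put $\Sigma(L)=\sum_{0<|\xi|\le L}a_n(\xi)$. As $\xi$ ranges over the lattice points of any ball of radius $K$, the numbers $\<\xi,\omega\>$ are $N^{-1/\beta}$-separated modulo $1$. Since $\beta>1$, the sum of $a_n$ over such a ball is bounded, and so $\Sigma(2^jK)\lesssim2^{jd}$.

Similarly, for $L\ge1$, the numbers $\<\xi,\omega\>$ with $|\xi|\le L$, including $\xi=0$, are $\delta(2L)$-separated. Hence $\Sigma(L)\lesssim(N\delta(2L)^\beta)^{-1}\le2b(2L)$ whenever $b(2L)\le1/2$. The two bounds together give $\Sigma(2^jK)\lesssim2^{jd}b(2^{j+1}K)$ for all $j\ge0$. Finally, $A_n(s)\lesssim\sum_{j\ge0}e^{-4^j}\Sigma(2^jK)$, which proves \eqref{rot}.
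\end{proof}

\begin{proof}[Proof of Corollary \ref{IID}]
By \eqref{asimple}, $a_n(\xi)\gtrsim(1-|\varphi(\xi)|^2)/n$. If $X_1'$ is an independent copy of $X_1$, this gives
$$nA_n(s)\gtrsim g_{2s}(0)-\E g_{2s}(X_1-X_1').$$
Since $\P(X_1\ne X_1')>0$, the right-hand side is at least $cs^{-d/2}$ for $s\le s_0$, where $c,s_0>0$ depend on the walk. Integrating over $(0,s_0)$ shows that $\RR_1(A_n)\ge c'r_0(n)$. Apply Theorem \ref{LOW}(1).
\end{proof}

\appendix
\section*{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

Here we compare the two kernels in \eqref{spec}. In discrete time, $t$ is an integer and $|y|\le\pi$.

\begin{lem}\label{KER}
Let $T$ be as in Theorem \ref{LOW}. With absolute constants,
\begin{itemize}
\item[\textnormal{(i)}] $\Phi_t\lesssim\Pi_t$;
\item[\textnormal{(ii)}] $\E\Phi_T\gtrsim\Pi_t$;
\item[\textnormal{(iii)}] $\int_I\Phi_t\,\d y\gtrsim\int_I\Pi_t\,\d y$ for every interval $I$ of length $2\pi/t$.
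\end{itemize}
\end{lem}
\begin{proof}
In both time settings, $\Pi_t\asymp(1+t^2w)^{-1}$ and $\Phi_t\le\min\{1,(t^2w)^{-1}\}$. This gives (i).

For (ii), if $|y|\le\pi/(2t)$, then $|Ty/2|\le\pi/2$ and so $\Phi_T(y)\ge4/\pi^2$. If $|y|>\pi/(2t)$, we claim that $|\E e^{\i Ty}|\le\cos(\pi/8)$. In continuous time,
$$|\E e^{\i Ty}|=\frac{|\sin(ty/2)|}{|ty/2|}\le\frac{\sin(\pi/4)}{\pi/4}<\cos\frac\pi8.$$
In discrete time, with $l=t+1\ge2$, we have $|\E e^{\i Ty}|=|\sin(ly/2)|/(l|\sin(y/2)|)$. This function decreases on $[0,2\pi/l]$ and is at most $1/2$ on $[2\pi/l,\pi]$. At $y=\pi/(2l)$ it is at most $\sin(\pi/4)/(2\sin(\pi/8))=\cos(\pi/8)$. The claim follows. Consequently $\E\sin^2(Ty/2)\ge(1-\cos(\pi/8))/2$, and $\E\Phi_T(y)\gtrsim(t^2w(y))^{-1}$.

For (iii), note that $\Phi_t(y)\ge\sin^2(ty/2)/(1+t^2w(y))$. On $I$, the function $t\sqrt w$ varies by at most $\pi$, so $1+t^2w$ varies by a bounded factor. The mean of $\sin^2(ty/2)$ over $I$ is $1/2$, and (iii) follows.
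\end{proof}

\end{document}
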